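# Learning Conserved Networks from Flows with Unknown Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that reconstruct a conserved network from noisy edge flows rely on knowing, or first estimating, the error variance of every meter. We prove that no prior knowledge of these variances is needed. For every conserved network without self-loops, at every signal-to-noise ratio, the covariance of the measurements determines all conservation laws and all error variances. A polynomial time algorithm recovers the laws exactly from polynomially many samples. For networks of bounded degree whose source and sink edges are marked, logarithmically many samples suffice, and this is optimal. We also show that small losses at the nodes make a meshed network exactly identifiable, and that any fixed number of networks can be learned from unlabelled mixed Gaussian data.

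---

The connectivity of a power, water or process network is often less well known than the flows through it. Since flows balance at every junction, the connectivity can be sought among the linear relations that the flows satisfy. Rajeswaran and Narasimhan [1] did this by principal component analysis (PCA) followed by graph realization. Satya Jayadev, Narasimhan and Bhatt [2] developed the approach through conservation graphs and gave a reconstruction algorithm for arborescence networks. Their proofs concern noise-free data. Their method for noisy data assumes a known error covariance and a high signal-to-noise ratio (SNR), and is supported by simulation. Related work treats smart meter data [3], or uses node potentials in place of flows [4].

Finding linear relations when the error variances are unknown is the classical Frisch problem [5], which is NP-hard in general [6]. For $m$ relations among $e$ variables, generic uniqueness is known when $m(m+1)/2>e$ [7]. Iterative PCA [8], which remains under active development [9], was formulated under the corresponding condition $m(m+1)/2\ge e$. A feeder with ten junctions and two hundred meters violates it. The convex relaxation known as minimum trace factor analysis was characterized by Saunderson, Chandrasekaran, Parrilo and Willsky [10]. Their coherence guarantee requires $m>e/2$, which fails for every arborescence that branches at each junction.

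Further questions remain even when the noise is known. A research proposal that follows up on [2] asks whether meshed networks can be reconstructed exactly, what information this requires, and how several networks can be learned from one data set [11].

In this work, we solve the unknown-noise problem for conserved networks and use the solution to address these questions. The starting point is that every edge has two ends. A meter's error therefore adds the same amount to the total squared node imbalance of every candidate network, and cancels when candidates are compared.

Our contributions are:

- (i) identifiability for every topology, every nondegenerate flow covariance and all error variances, with no counting or genericity condition (Theorem 1);
- (ii) exact recovery of the conservation laws in polynomial time from polynomially many samples, with no bound on degrees or flow variances (Theorem 2);
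- (iii) recovery from $O(\log e)$ samples for bounded degree (Theorem 3), with a matching lower bound (Theorem 6);
- (iv) exact reconstruction of meshed conservation graphs with small losses (Theorem 4);
- (v) reconstruction of several networks from mixed data (Theorem 5).

## 1. Conservation Graphs

Following [2], we merge all sources and sinks into an environment node $E$ to obtain the conservation graph $G_c$. It has $e$ directed edges and $m$ further nodes, which we call *balance nodes*. We assume that $G_c$ is connected and has no self-loops. In particular, no edge runs directly from a source to a sink. Meshes and parallel edges are allowed.

Let $A$ be the $(m+1)\times e$ incidence matrix, **including the row of $E$**. Its row $a_i$ is $+1$ on edges entering node $i$ and $-1$ on edges leaving it. The row space $V$ is the *cut space*, and conserved flows lie in $Z=V^\perp$. A *cut vector* is a sum $\sum_{i\in U}a_i$ over a set $U$ of nodes. A *cycle vector* is the signed indicator of a cycle. Both have entries in $\{0,\pm1\}$.

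The f-cutset matrix of a spanning tree has one row $c_f$ for each branch $f$. This is the cut vector equal to $1$ on $f$ and $0$ on the other branches. These rows form a basis of $V$. They determine $G_c$ up to 2-isomorphism [12], and a realization can be computed in polynomial time [13]. Networks with the same cut space admit the same flows, so lossless flow data can reveal no more than $V$.

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\|v\|_X=(v^TXv)^{1/2}$. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $\mathbf 1_f$ is the unit vector of edge $f$. The letter $C$ denotes an absolute constant.

**Lemma 1.** *The matrix $Y_0=\frac12A^TA$ is a correlation matrix with range $V$. If $G_c$ has no parallel edges and $J$ is diagonal with $AJA^T\succeq0$, then $\|J\|_{\mathrm F}\le\sqrt2\operatorname{tr}J$.*

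**Proof.** Each column of $A$ has squared norm $2$. This gives the first claim, and also $\operatorname{tr}(AJA^T)=2\operatorname{tr}J$. Without parallel edges, each $-J_{ff}$ occurs twice off the diagonal of $AJA^T$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
$$\sqrt2\,\|J\|_{\mathrm F}\le\|AJA^T\|_{\mathrm F}\le2\operatorname{tr}J.$$
**Q.E.D**

## 2. Problem Formulation and Approach

We observe $n_s$ independent samples of $y=x+\eta$, where $Ax=0$. We make two assumptions.

- **(A1)** The errors have mean zero and are uncorrelated with one another and with $x$. Their covariance $D=\operatorname{diag}(D_f)$ is unknown.
- **(A2)** The flows vary in every direction that conservation permits. That is, their unknown covariance $\Sigma_x$ has null space exactly $V$.

The measurement covariance is then $\Sigma=\Sigma_x+D$. The objective is to find $V$. The number $m$ is not given.

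The quantitative results use three parameters. Let $\lambda>0$ be a lower bound on the nonzero eigenvalues of $\Sigma_x$. Let $\tau=\lambda+\operatorname{tr}D$. Let $\ell\ge1$ satisfy
$$(z^Tv)^2\le(\ell/\lambda)\,v^T\Sigma_xv\quad\text{for all cycle vectors }z\text{ and all }v.\tag{1}$$
By Cauchy–Schwarz, any bound on the cycle lengths is a valid $\ell$. Thus $\ell=e$ always works.

For an arborescence whose sink flows have covariance at least $\lambda I$, one can take this $\lambda$ and $\ell=2$. Indeed, write $x=Gx_{\rm sink}$. Then $\Sigma_x\succeq\lambda GG^T$ and $G^TG\succeq I$, and each cycle vector equals $G\zeta$ with $\|\zeta\|^2\le2$.

Our approach uses the semidefinite program
$$\Phi(S)=\min\{\langle S,Y\rangle: Y\text{ is a correlation matrix}\}.\tag{2}$$
This is the dual of minimum trace factor analysis. It is known that this method recovers $D$ whenever some correlation matrix annihilates $\Sigma_x$ [10, Proposition 3.1]. Lemma 1 supplies such a matrix, of the largest possible rank, for every conserved network. We first apply (2) to the exact covariance and then treat sampled data.

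## 3. Network Reconstruction from Noisy Flows

### 3.1 Identifying the cut space from the covariance

**Theorem 1.** *Under (A1) and (A2), the minimizers of (2) for $S=\Sigma$ are exactly the correlation matrices with range contained in $V$. Every minimizer of maximum rank has range $V$, and every minimizer $Y$ satisfies $D_f=(\Sigma Y)_{ff}$. Hence two conserved networks with the same measurement covariance have the same cut space and the same error variances.*

**Proof.** For every correlation matrix $Y$,
$$\langle\Sigma,Y\rangle=\operatorname{tr}D+\langle\Sigma_x,Y\rangle\ge\operatorname{tr}D.$$
Equality holds exactly when $\Sigma_xY=0$, that is, when the range of $Y$ lies in $V$. By Lemma 1, $Y_0$ attains equality and has range $V$. For any minimizer we have $\Sigma Y=DY$, whose diagonal is that of $D$. **Q.E.D**

Self-loops must be excluded. A graph consisting only of self-loops, with $D=0$, explains every nonsingular covariance.

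**Corollary 1.** *Theorem 1 also holds when $V$ is the row space of any totally unimodular matrix with no zero column.*

**Proof.** Delete dependent rows to obtain a matrix $N$ of full row rank. Melo and Viviani [14, Theorem A] proved that the columns of such a matrix, taken up to sign and repetition, are the shortest nonzero integer vectors of some positive definite form $P$. Scale $P$ so that they have length one, and use $N^TPN$ in place of $Y_0$. **Q.E.D**

The corollary covers, for example, voltage or pressure drops measured along the edges of a bridgeless network.

### 3.2 Obtaining an f-cutset matrix from data

We say that a symmetric matrix $S$ has *relative error* $\epsilon$ if
$$(1-\epsilon)\Sigma\preceq S\preceq(1+\epsilon)\Sigma.$$
This implies $|u^T(S-\Sigma)v|\le\epsilon\|u\|_\Sigma\|v\|_\Sigma$ for all $u,v$.

An arbitrarily small error can lower the rank of the minimizers of (2), so Theorem 1 cannot be applied to $S$ directly. Algorithm 1 uses optimal values to detect parallel edges. Once these are merged, Lemma 1 makes the estimate of the error variances stable. The cutsets are then found by rounding.

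---

**Algorithm 1.** Obtaining an f-cutset matrix

**Input:** $S$, $\lambda$, $\ell$. **Output:** the rows of an f-cutset matrix.

Replace $S$ by $S/\lambda$ and set $\theta=1/(100\sqrt\ell)$.

1. For each $z=\mathbf 1_f\pm\mathbf 1_g$ with $f\ne g$, declare $Az=0$ if $\Phi(S)-\Phi(S-zz^T/4)<1/8$. This gives the classes of parallel edges and their relative directions. Choose a representative of each class. Form a matrix $R$ with one column per class, equal to $+1$ on members directed like the representative, $-1$ on the other members, and $0$ elsewhere. Replace $S$ by $R^TSR$.
2. Among diagonal matrices $\hat D$ with $S-\hat D\succeq0$, maximize $\operatorname{tr}\hat D$ to within $\theta$. Set $M=S-\hat D$ and $r(v)=\|Mv\|_{(M+I)^{-1}}$.
3. Start with $T=\emptyset$. For each representative $f$ in turn, add $f$ to $T$ if some $v$ with $\|v\|_\infty\le1$, $v_f=1$ and $v_T=0$ has $r(v)\le9\theta$.
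4. For each $f\in T$, find $v$ with $\|v\|_\infty\le1$, $v_f=1$, $v_{T\setminus f}=0$ and $r(v)\le9\theta$. Round $v$ to the nearest integer vector $\bar v$ and output $R\bar v$.

---

**Theorem 2.** *Assume (A1) and (A2). If $S$ has relative error at most*
$$\epsilon_0=\frac{\lambda}{100\,\tau\sqrt\ell},$$
*then Algorithm 1 returns an f-cutset matrix of $G_c$.*

**Proof.** After scaling, $\lambda=1$ and $\tau\ge1$, and the relative error $\epsilon$ satisfies $\epsilon\tau\le\theta\le0.01$.

*Parallel edges.* We have $S\succeq(1-\epsilon)D$ and $\langle S,Y_0\rangle\le(1+\epsilon)\operatorname{tr}D$. Hence $|\Phi(S)-\operatorname{tr}D|\le\theta$.

If $Az=0$, then $\Sigma_x\succeq zz^T/2$, so $S-zz^T/4\succeq(1-\epsilon)D$. The difference tested in step 1 is then at most $2\theta$. If $Az\neq0$, it is a nonzero integer vector with sum zero, so $z^TY_0z\ge1$. Evaluating at $Y_0$ shows that the difference is at least $1/4-2\theta$. Thus step 1 is correct.

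The vector $R^Tx$ is a conserved flow on the graph formed by the representatives. Its cut space $V'$ satisfies $V=RV'$. The new flow covariance $R^T\Sigma_xR$ has null space $V'$, and
$$\|Rv\|_{\Sigma_x}\ge\operatorname{dist}(Rv,RV')\ge\operatorname{dist}(v,V').$$
So $\lambda=1$ remains valid. Every new cycle vector is $R^Tz$ for an old cycle vector $z$, so (1) is preserved. The new error covariance $R^TDR$ is diagonal with the same trace, and the relative error does not increase. We may therefore assume that there are no parallel edges.

*Error variances.* The matrix $(1-\epsilon)D$ is feasible in step 2. Hence $J=(1+\epsilon)D-\hat D$ has trace at most $3\theta$. Since $A\Sigma A^T=ADA^T$,
$$AJA^T\succeq A(S-\hat D)A^T\succeq0.$$
Lemma 1 gives $\|J\|_{\mathrm F}\le3\sqrt2\,\theta$. As $\|\epsilon D\|_{\mathrm F}\le\theta$, we obtain
$$\|\hat D-D\|_{\mathrm F}\le6\theta.\tag{3}$$

*The residual.* Write $M=\Sigma_x+H$, where $H=(S-\Sigma)-(\hat D-D)$. Put $W=\Sigma_x+I$, so that $I\preceq W$ and $\Sigma\preceq\tau W$. By (3), $|u^THu|\le7\theta\|u\|_W^2$. Therefore
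$$0.93\,W\preceq M+I\preceq1.07\,W,$$
and $r(v)$ and $\|Mv\|_{W^{-1}}$ differ by a factor of at most $1.04$.

Let $\|v\|_\infty\le1$. Then $\|v\|_\Sigma\le\|v\|_{\Sigma_x}+\sqrt\tau$, and (3) gives $\|(\hat D-D)v\|\le6\theta$. For every $u$ it follows that
$$|u^THv|\le\epsilon\sqrt\tau\,\|u\|_W\big(\|v\|_{\Sigma_x}+\sqrt\tau\big)+6\theta\|u\|_W.$$
Taking the supremum over $u$ gives
$$\|Hv\|_{W^{-1}}\le\theta\big(\|v\|_{\Sigma_x}+7\big).\tag{4}$$
In particular,
$$r(v)\le8\theta\quad\text{for every cut vector }v.\tag{5}$$

Conversely, suppose that $r(v)\le10\theta$. The nonzero eigenvalues of $\Sigma_x$ are at least one, so $\|\Sigma_xv\|_{W^{-1}}\ge\|v\|_{\Sigma_x}/\sqrt2$. With (4), this gives
$$(1/\sqrt2-\theta)\|v\|_{\Sigma_x}\le17.4\,\theta,$$
and hence $\|v\|_{\Sigma_x}\le26\theta$. By (1),
$$\|v\|_\infty\le1,\ r(v)\le10\theta\quad\Longrightarrow\quad|z^Tv|\le0.26\ \text{ for every cycle vector }z.\tag{6}$$

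*The tree and its cutsets.* Suppose that $T$ is a forest when $f$ is examined. If $T\cup\{f\}$ is a forest, some cut vector is $1$ on $f$ and $0$ on $T$, and (5) shows that $f$ is accepted. Otherwise the cycle in $T\cup\{f\}$ has $|z^Tv|=1$ for every candidate $v$, and (6) shows that $f$ is rejected. So step 3 returns a spanning tree.

In step 4 the vector $c_f$ is feasible. Let $v$ be any feasible vector, let $g$ be a chord, and let $z$ be the fundamental cycle of $g$. Since $v-c_f$ vanishes on $T$ and $z^Tc_f=0$,
$$|v_g-(c_f)_g|=|z^Tv|\le0.26.$$
Rounding therefore returns $c_f$. Multiplication by $R$ gives the corresponding row for the original graph. **Q.E.D**

**Corollary 2.** *For Gaussian measurements, Algorithm 1 applied to the sample covariance succeeds with probability at least $1-p$ when*
$$n_s\ge C\,\ell\,(\tau/\lambda)^2\big(e+\log(1/p)\big).$$
*For any distribution whose nonconstant one-dimensional projections have kurtosis at most $\kappa$, it suffices that $n_s\ge C\kappa\,\ell\,(\tau/\lambda)^2e^2/p$.*

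**Proof.** Whiten the data on the range of $\Sigma$. In the Gaussian case, the sample covariance then has spectral error $O(\sqrt{(e+\log(1/p))/n_s})$ with probability $1-p$ [15, Theorem 4.6.1]. In the second case, its expected squared Frobenius error is $O(\kappa e^2/n_s)$, and Markov's inequality applies. **Q.E.D**

## 4. Illustrative Example

Consider one junction with $x_1=x_2+x_3$. Let $x_2$ and $x_3$ be independent with unit variance, and let $D=\operatorname{diag}(1/4,1,4)$. Here $m(m+1)/2=1<3=e$, and
$$\Sigma=\begin{bmatrix}9/4&1&1\\1&2&0\\1&0&5\end{bmatrix}.$$
The smallest eigenvalue is $1$, with eigenvector $(1,-1,-1/4)$. Unweighted PCA followed by rounding thus returns the false law $x_1=x_2$, even with unlimited data. In fact $\Sigma$ is explained perfectly by unit error variances and the relation $x_1=x_2+x_3/4$. The general Frisch problem has no unique answer here.

Program (2) minimizes $37/4+2Y_{12}+2Y_{13}$. Its unique solution is $Y=aa^T$ with $a=(1,-1,-1)$, which is the true law. The diagonal of $\Sigma Y$ is $(1/4,1,4)$, which gives the true error variances.

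## 5. Time Complexity

Algorithm 1 solves $O(e^2)$ semidefinite programs and $O(e)$ convex quadratic programs, each of dimension at most $e$. The proof of Theorem 2 leaves a margin of at least $\theta$ in every test, so approximate solutions suffice.

The correlation matrices and the boxes in steps 3 and 4 are bounded and have explicit relative interior points. In step 2, every feasible point has $\hat D_f\le S_{ff}$ and the optimal trace is nonnegative. The search can thus be confined to an explicit box containing the strictly feasible point $-I$. The ellipsoid method therefore takes time polynomial in $e$ and the bit length of the input, whatever the node degrees.

## 6. Few Measurements

We now consider $n_s\ll e$, where the sample covariance is singular and Theorem 2 does not apply. In this section, each balance node has degree at most $\Delta$, and we are told which edges meet $E$. The degree of $E$ is unrestricted. We therefore know the number $w_f\in\{1,2\}$ of balance nodes on each edge $f$.

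Let $\mathcal V$ be the set of nonzero vectors in $\{0,\pm1\}^e$ with at most $\Delta$ nonzero entries. We write $f\in v$ when $v_f\ne0$. Let $\gamma>0$ be a known bound such that
$$v^T\Sigma_xv\ge\gamma\quad\text{for all }v\in\mathcal V\setminus V.\tag{7}$$
This holds if the chord flows of some spanning tree have covariance at least $\gamma I$, because $v^Tx$ is then a nonzero integer combination of them.

### 6.1 Separating true laws from false ones

Each candidate law will propose an error variance for each of its edges. We seek the cheapest combination of candidates that covers every edge $f$ exactly $w_f$ times. The unknown variances add the same cost to every such cover.

One such optimization is not enough. Estimation errors accumulate over all $e$ edges and can outweigh the cost of a false law. Algorithm 2 therefore resets every proposal that is close to the current estimate. Errors on edges that are already well estimated then cancel exactly.

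---

**Algorithm 2.** Selecting the true laws

**Input:** a list $\mathcal L\subseteq\mathcal V$, proposals $d_f(v)$ for $f\in v\in\mathcal L$, and $\delta>0$.

1. Set $t_f=0$ for all $f$.
2. Repeat $\lceil\log_2e\rceil+2$ times:
   - Set $\tilde d_f(v)=t_f$ if $|d_f(v)-t_f|\le2\delta$, and $\tilde d_f(v)=d_f(v)$ otherwise.
   - Minimize $\sum_v\alpha_v\sum_{f\in v}\tilde d_f(v)$ over $\alpha\ge0$, subject to $\sum_{v\ni f}\alpha_v=w_f$ for all $f$.
   - Replace each $t_f$ by a median of the numbers $d_f(v)$, weighted by $\alpha_v$.
3. Output all $v\in\mathcal L$ with $\sum_{f\in v}(d_f(v)-t_f)\le2\Delta\delta$.

---

**Lemma 2.** *Suppose that $\mathcal L$ contains $a_i$ for every balance node $i$, and that for all $v\in\mathcal L$:*

1. *if $v\in V$, then $|d_f(v)-D_f|\le\delta$ for all $f\in v$;*
2. *if $v\notin V$, then $\sum_{f\in v}(d_f(v)-D_f)\ge27\Delta\delta$.*

*Then Algorithm 2 outputs $\mathcal L\cap V$, which spans $V$.*

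**Proof.** At the start of a round, let $B=\{f:|t_f-D_f|>\delta\}$ and $w(B)=\sum_{f\in B}w_f$. Define $t^\circ_f=t_f$ for $f\notin B$ and $t^\circ_f=D_f$ for $f\in B$. By the covering constraints, subtracting $t_f^\circ$ from every $\tilde d_f(v)$ changes the objective by a constant. We work with these reduced costs.

Let $v\in\mathcal L\cap V$ and $f\in v$. If $f\notin B$, the proposal is reset and its reduced cost is exactly zero. If $f\in B$, its reduced cost has magnitude at most $3\delta$. In any feasible cover, the vectors in $V$ therefore contribute between $-3\delta w(B)$ and $3\delta w(B)$.

A vector outside $V$ has reduced cost at least $27\Delta\delta-3\Delta\delta=24\Delta\delta$. Giving weight one to each $a_i$ with $i\ne E$ is feasible. So the total weight $\omega$ that an optimal cover places outside $V$ satisfies
$$24\Delta\delta\,\omega-3\delta w(B)\le3\delta w(B).$$
Thus $\omega\le w(B)/(4\Delta)$.

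Let $B'$ be the corresponding set after the update. If $f\in B'$, the definition of a median shows that vectors outside $V$ carry weight at least $w_f/2$ through $f$. Each vector has at most $\Delta$ edges, so
$$w(B')\le2\Delta\omega\le w(B)/2.$$
Initially $w(B)\le2e$, so $B$ is empty at the end. The sum in step 3 is then at most $2\Delta\delta$ for $v\in V$, and at least $26\Delta\delta$ otherwise. **Q.E.D**

### 6.2 Forming the proposals from data

Trunk flows can have variance of order $e$, so we do not want to bound every variance. We use the following weaker condition, with a known $b\ge\gamma$.

- **(A3)** At every balance node $i$, we have $\sum_{f\in a_i}D_f\le b$. Moreover, with at most one exception, each edge $f$ at $i$ either has $\Sigma_{ff}\le b$ or is the only edge between $i$ and some other balance node.

For example, take an arborescence of any depth whose sink flows are independent with variances in $[\gamma,\gamma']$. If the error variances are at most $\sigma^2$, then (A3) holds with $b=\gamma'+\Delta\sigma^2$.

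**Theorem 3.** *In the setting of this section, assume (A1), (A2) and (7). Then $V$ can be computed, in time polynomial in $(2e+1)^\Delta$ and the input size, from either of the following:*

*(a) any symmetric matrix $S$ whose entries are within $\xi=\gamma/(28\Delta^2)$ of those of $\Sigma$;*

*(b) under (A3), and with probability at least $1-p$, a set of*
$$n_s\ge C\Delta^5(b/\gamma)^2\log(2e/p)$$
*Gaussian samples.*

**Proof.** In both cases we apply Lemma 2 with $\delta=\Delta\xi$.

(a) Take $\mathcal L=\mathcal V$ and $d_f(v)=v_f(Sv)_f$. If $v\in V$, then $\Sigma v=Dv$, which gives condition 1. If $v\notin V$, then
$$\sum_{f\in v}(d_f(v)-D_f)=v^T(S-D)v\ge\gamma-\Delta^2\xi=27\Delta\delta.$$

(b) Let $S$ be the sample covariance. There are at most $(2e+1)^{2\Delta}$ pairs $u,v\in\mathcal V$. Bernstein's inequality and a union bound show that, with probability at least $1-p$, all of them satisfy
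$$|u^T(S-\Sigma)v|\le\frac{\xi}{4b}\|u\|_\Sigma\|v\|_\Sigma.$$
Call $v\in\mathcal V$ *quiet* if $v^TSv\le2b$. Every $v\in\mathcal V$ with $v^T\Sigma v\le b$ is quiet, and every quiet $v$ has $v^T\Sigma v\le4b$. Hence $|u^T(S-\Sigma)v|\le\xi$ whenever $u$ and $v$ are quiet.

A *witness* for $f\in v$ is a quiet $u$ that shares only the edge $f$ with $v$ and has $u_f=v_f$. Let $\mathcal L$ consist of the quiet vectors in which at most one edge lacks a witness. By (A3), $a_i\in\mathcal L$ for every balance node $i$. Its witnesses are the vectors $\pm\mathbf 1_f$ and the vectors $-a_j$ of neighbouring balance nodes.

For each $v\in\mathcal L$, fix an edge $g\in v$ such that every other edge $f\in v$ has a witness $u^f$. Set
$$d_f(v)=(u^f)^TSv\quad(f\ne g),\qquad d_g(v)=v^TSv-\sum_{f\in v,\,f\ne g}d_f(v).$$
If $v\in V$, then $(u^f)^T\Sigma v=D_f$ and $v^T\Sigma v=\sum_{f\in v}D_f$. Every proposal is therefore accurate to within $\Delta\xi$. If $v\notin V$, the proposals sum to $v^TSv\ge v^TDv+\gamma-\xi$, and $\gamma-\xi\ge27\Delta\delta$.

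In both cases, each linear program has at most $(2e+1)^\Delta$ variables. **Q.E.D**

**Remark.** The tolerance in (a) does not depend on $e$. Only pairwise covariances are used there, so the meters need never all be read at the same time.

## 7. Meshed and Multiple Networks

### 7.1 Exact reconstruction of meshed networks

Lossless flows cannot distinguish networks with the same cut space. In Theorem 4, we prove that small losses remove this ambiguity, even when the unknown meter errors are much larger than the losses.

We replace exact conservation by the following model. The losses $L_i=a_i^Tx$ at the balance nodes are pairwise uncorrelated. Each has mean at least $\mu_0>0$ and variance at least $\beta_0>0$, where $\beta_0$ is known. Their variances sum to $\beta$. Assumption (A1) is unchanged. Assumption (A2) and the parameters $\lambda,\ell$ now refer to the orthogonal projection $x^0$ of $x$ onto $Z$.

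**Theorem 4.** *In this model, suppose that $\beta\le\lambda(\epsilon_0/(10e))^2$. Then the mean and covariance of the measurements determine $G_c$ exactly, including the node $E$ and the head and tail of every edge. For Gaussian measurements, $G_c$ is recovered in polynomial time, with probability at least $1-p$, from*
$$n_s\ge C\big(e+\log(1/p)\big)\left(\epsilon_0^{-2}+\tau^2/\beta_0^2+\tau/\mu_0^2\right)$$
*samples.*

**Proof.** We first recover the cut space. Put $\nu=\lambda/e$ and
$$\Sigma^0=\operatorname{Cov}(x^0)+D+\nu I.$$
This is the covariance of a lossless model, for which Theorem 2 tolerates relative error $\epsilon_0/2$.

The projection of any $v$ onto $V$ has the form $\sum_{i\ne E}\phi_ia_i$. Summing its entries, with signs, along a path from $E$ to $i$ gives $|\phi_i|\le\sqrt e\,\|v\|$. Hence $v^T(x-x^0)=\sum_i\phi_iL_i$ has variance at most
$$e\beta\|v\|^2\le(\epsilon_0/10)^2\|v\|_{\Sigma^0}^2.$$
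By the triangle inequality for standard deviations, $\Sigma+\nu I$ approximates $\Sigma^0$ with relative error $\epsilon_0/4$. So if $S$ approximates $\Sigma$ with relative error $\epsilon_0/5$, Algorithm 1 applied to $S+\nu I$ returns the f-cutset matrix of a spanning tree $T$.

We next recover the shape of $T$. Root it at $E$, let $U_f$ be the set of nodes below branch $f$, and put $s_f=\sum_{i\in U_f}a_i$. Then $s_f=\pm c_f$. The sign is determined by
$$\mathbb E[s_f^Ty]=\sum_{i\in U_f}\mathbb E L_i\ge\mu_0.\tag{8}$$
For two branches $f$ and $g$,
$$s_f^T\Sigma s_g=\sum_{i\in U_f\cap U_g}\operatorname{Var}L_i+\sum_hD_h(s_f)_h(s_g)_h.\tag{9}$$

The sets $U_f$ and $U_g$ are nested or disjoint. If they are nested, an edge crossing both cuts has the same sign in both, and (9) is at least $\beta_0$. If they are disjoint, such an edge leaves one set and enters the other, and (9) is at most zero. This holds whatever $D$ is. For nested sets, (8) is larger by at least $\mu_0$ for the larger set.

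We thus know the ancestor relation among the branches, and hence the rooted tree. For any edge $h$, the branches $f$ with $(s_f)_h\ne0$ form the tree path from its tail to its head. The entry is $+1$ where this path descends and $-1$ where it ascends. This determines both ends of $h$.

Finally, $s_f^T\Sigma s_f\le\beta+\operatorname{tr}D\le\tau$. It is therefore enough to have relative error $\min\{\epsilon_0/5,\beta_0/(3\tau)\}$ and to estimate the means (8) to within $\mu_0/3$. The stated sample size gives the first as in Corollary 2. It gives the second by a union bound over the at most $3^e$ cut vectors. **Q.E.D**

### 7.2 Reconstruction of several networks

Suppose that each sample comes from one of $K$ lossless networks on the same labelled edges, and that its origin is not recorded. Each network has its own flow distribution and error variances. Two of the networks may differ in the attachment of a single edge.

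**Theorem 5.** *Fix $K$. Suppose that the networks have distinct cut spaces, and that each produces Gaussian measurements satisfying (A1) and (A2) with common known bounds $\lambda,\ell,\tau$. Suppose that each is sampled with probability at least $\pi_0$. Then all $K$ cut spaces can be recovered with probability at least $1-p$, using time and samples polynomial in $e$, $\ell$, $\tau/\lambda$, $1/\pi_0$ and $1/p$.*

**Proof.** We use two published results.

- For fixed $K$, suppose that the weights and pairwise total variation distances in a mixture of $K$ Gaussians are at least $\epsilon$. Then every component can be estimated to total variation distance $\epsilon$, with probability $1-p$, using time and samples polynomial in the dimension, $1/\epsilon$ and $1/p$ [16, Theorem 1].
- Two univariate Gaussians at total variation distance at most $\epsilon/200$, where $\epsilon<1$, have a variance ratio in $[1-\epsilon,1+\epsilon]$ [17, Theorem 1.3].

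Add independent $N(0,(\lambda/e)I)$ noise to every sample. All components become nonsingular, and Theorem 2 tolerates relative error $\epsilon_0/2$ for each of them.

Apply the second result to every one-dimensional projection. It shows that any Gaussian within distance $\epsilon_0/400$ of a component has a covariance from which Algorithm 1 recovers that component's cut space. In particular, distinct components are more than $\epsilon_0/400$ apart, since their cut spaces differ. Now apply the first result with $\epsilon=\min\{\pi_0,\epsilon_0/400\}$, and run Algorithm 1 on each estimated covariance. **Q.E.D**

## 8. Lower Bounds and Discussion

In Theorem 6, we compare our guarantees with what is possible when the error variances are known.

**Theorem 6.** *Let $\Delta$ be even and $\sigma^2\ge3\gamma$. The following hold even if $D=\sigma^2I$ and the edges meeting $E$ are known.*

*(a) With $\ell=2$, relative error $5\lambda/\tau$ does not always determine $V$.*

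*(b) Under (7), entrywise error $2\gamma/\Delta^2$ does not always determine $V$.*

*(c) Let $e=2\Delta q$ for an integer $q\ge8$, and let $b=\Delta\sigma^2$. Any method that succeeds with probability $2/3$ on all instances of Theorem 3(b) needs*
$$n_s\ge\tfrac1{24}(b/\gamma)^2\log q.$$

**Proof.** Let $k=\Delta/2$. A *block* has two balance nodes, two groups $I_1,I_2$ of $k$ edges from $E$, and two groups $O_1,O_2$ of $k$ edges to $E$. In a *straight* block, node $j$ joins $I_j$ to $O_j$. In a *crossed* block, it joins $I_j$ to $O_{3-j}$.

The nodes have independent, identically distributed Gaussian throughputs of variance $\gamma$, divided equally within each group. Each group also has an independent centred Gaussian fluctuation with covariance $2\gamma(I-\mathbf 1\mathbf 1^T/k)$.

An integer vector that is not constant on some group receives variance at least $\gamma$ from that fluctuation. An integer vector that is constant on all groups gives an integer combination of throughputs, which is nonzero unless the vector lies in $V$. So (7) holds. Also $\Sigma_{ff}\le3\gamma+\sigma^2\le b$, so (A3) holds.

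(a) Take one block with $k=1$. Then $\lambda=2\gamma$, $\ell=2$ and $\tau\le5\sigma^2$. The straight and crossed covariances are both at least $\sigma^2I$, and they differ by at most $2\gamma$ in spectral norm. Each therefore approximates the other with relative error $5\lambda/\tau$.

(b) The straight and crossed covariances differ entrywise by at most $\gamma/k^2$. Their average is within $2\gamma/\Delta^2$ of both.

(c) Take $q$ blocks, exactly one of which is crossed. The deviations within groups are independent of the group sums and have the same law under all hypotheses. Two measured group sums at the same node have correlation $\rho=\gamma/(\gamma+k\sigma^2)$, and sums at different nodes are independent. The Kullback–Leibler divergence of each hypothesis from the all-straight network is therefore
$$\frac{2\rho^2}{1-\rho^2}\le\frac{8\gamma^2}{b^2}$$
per sample. Fano's inequality requires $8n_s\gamma^2/b^2+\log2\ge\frac23\log q$. Since $\log2\le\frac13\log q$, the claim follows. **Q.E.D**

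The tolerance in Theorem 3(a) is thus optimal up to an absolute constant. So is the tolerance in Theorem 2 for bounded $\ell$, which includes the arborescences of Section 2. For fixed degree, the sample complexity in Theorem 3(b) is $\Theta((b/\gamma)^2\log e)$. In each of these cases, knowing the error variances improves the worst-case guarantee by at most a constant factor.

The results have limits. We have not shown that the dependence on $e$ in Corollary 2 is optimal. Theorem 3 needs the edges at $E$ to be marked, and its running time is polynomial only for bounded degree. Theorem 4 needs small, uncorrelated losses, although smallness is used only to find the cut space. In Theorem 5, the degree of the polynomial depends on $K$.

## 9. Conclusions

The Frisch problem is ambiguous and computationally hard in general. Among conserved networks it has a unique solution, which can be computed in polynomial time at any SNR. The reconstruction approach of [1, 2] therefore extends, with finite-sample guarantees, to meters of unknown and unequal accuracy. The same stability result yields exact reconstruction of meshed networks with small losses, and reconstruction of several networks from mixed data. It remains open whether $\operatorname{poly}(\Delta)\log e$ samples suffice with a running time whose exponent does not depend on $\Delta$.
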